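\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\lcc}{\textsc{LambdaCC}}
\newcommand{\mcc}{\textsc{MotifCC}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Correlation Clustering with Few Clusters at Every Resolution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gleich, Veldt and Wirth showed that the LP relaxation of LambdaCC has a logarithmic integrality gap for a small value of the parameter~$\lambda$, and gave an $O(\sqrt{\log n})$ approximation when only two clusters are allowed. We ask whether small~$\lambda$ remains an obstacle once the number of clusters is fixed.

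It costs only a constant factor, and we identify the constant. For $q$ clusters and motifs of size~$k$, we give a deterministic $(q^{k-1}+\eps)$-approximation for all $\lambda\le 1/2$. For two-cluster LambdaCC this is $2+\eps$. The constant $q^{k-1}$ can be lowered if and only if Balanced Separator has a constant-factor pseudo-approximation, so it is optimal under the Small-Set Expansion Hypothesis.

We also give an approximation scheme for MotifCC with a fixed number of clusters. For $\lambda$ near~$1$, we obtain an $O(\sqrt{\log(1/(1-\lambda))})$ approximation for two-cluster LambdaCC, and polynomial hardness for all other $q$ and~$k$.
\end{abstract}

\section{Introduction}
In \textsc{Correlation Clustering}~\cite{bbc}, every pair of nodes is marked positive or negative, and we seek a partition that separates few positive pairs and joins few negative ones. Gleich, Veldt and Wirth~\cite{gvw} study two generalizations. In \lcc~\cite{vgw}, positive pairs weigh $1-\lambda$ and negative pairs weigh~$\lambda$. In \mcc~\cite{ldpm}, signs are attached to sets of $k$ nodes. They also define a hybrid of the two objectives, and consider what happens when the output is limited to two clusters.

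With no limit on the number of clusters, \lcc{} has a constant-factor approximation for $\lambda\ge1/2$. The difficulty lies at small~$\lambda$, where the problem contains \textsc{Sparsest Cut}. With two clusters, Gleich et al.\ show that a new difficulty appears at the other end: for $\lambda$ near~$1$ the problem encodes \textsc{Min Uncut}. Their two-cluster guarantee is $O(\sqrt{\log n})$ at both ends. This suggests a question that seems not to have been raised. \emph{When the number of clusters is fixed, how much of the difficulty at small~$\lambda$ is left?} We answer it for the hybrid objective with any fixed number of clusters~$q$ and motif size~$k$, allowing $\lambda$ to be part of the input.

\paragraph{Our results}
\begin{enumerate}
\item We give a deterministic $(q^{k-1}+\eps)$-approximation for all $\lambda\le1/2$ (Theorem~\ref{thm:main}). The positive weights may even be unequal and arbitrarily large. For two-cluster \lcc{} in this range, the factor drops from $O(\sqrt{\log n})$ to $2+\eps$.
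\item We prove that improving the constant $q^{k-1}$ is \emph{equivalent} to finding a constant-factor pseudo-approximation for \textsc{Balanced Separator} (Theorem~\ref{thm:equiv}). Under the Small-Set Expansion Hypothesis, $q^{k-1}$ is therefore the exact threshold, and it is so at each scale $\lambda\approx n^{-c}$ with $0<c<k$.
\item We give a polynomial-time approximation scheme (PTAS) for $q$-cluster \mcc{} (Theorem~\ref{thm:ptas}). The earlier factor, for $q=2$, was asymptotically $1+k2^{k-2}$.
\item For $\lambda\ge1/2$, we approximate two-cluster \lcc{} within $O(\sqrt{\log(1/(1-\lambda))})$. For every other pair $(q,k)$, ignoring the weights is essentially optimal when $1-\lambda$ is polynomially small (Theorems~\ref{thm:sdp} and~\ref{thm:color}).
\end{enumerate}

\section{Background and Previous Results}
Fix integers $q,k\ge2$. Let $V$ be a set of $n\ge k$ nodes, and let $E_k$ be the family of all its $k$-subsets, called hyperedges. Each $e\in E_k$ has nonnegative rational weights $w_e^+$ and~$w_e^-$. A \emph{clustering} is a map $\sigma:V\to[q]$, with clusters $C_i=\sigma^{-1}(i)$, some of which may be empty. A hyperedge is \emph{whole} if it lies in one cluster and \emph{split} otherwise. We minimize
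\[
\cost(\sigma)=\sum_{e\text{ split}}w_e^+ + \sum_{e\text{ whole}}w_e^-\,.
\]
\mcc{} with probability constraints is the case $w_e^++w_e^-=1$. In the \emph{hybrid objective}~\cite[Extension~2]{gvw}, $E_k$ is partitioned into positive hyperedges~$E^+$, with weights $(1-\lambda,0)$, and negative hyperedges~$E^-$, with weights $(0,\lambda)$. For $k=2$ this is \lcc. We always rescale so that the lighter sign has weight~$1$ and the heavier sign has weight
\[
W=\max\{\lambda,1-\lambda\}/\min\{\lambda,1-\lambda\}.
\]
When the number of clusters is unrestricted, the work of Jafarov et al.~\cite{jkmm} gives an $O(\log(1/\lambda))$ approximation for \lcc{} with $\lambda\le1/2$, and \mcc{} has $O(k)$ approximations~\cite{gvw,lpm}. These algorithms do not control the number of clusters they form.

\paragraph{Fixing the number of clusters}
For unweighted complete graphs, Giotis and Guruswami~\cite{gg} gave a PTAS, which Karpinski and Schudy~\cite{ks} made linear-time. The framework of~\cite{ks} also covers two-cluster \lcc{} with constant~$\lambda$. Running these schemes with the weights ignored loses a factor~$W$. For two clusters and arbitrary weights, the $O(\sqrt{\log n})$ bound of~\cite{gg,gvw} comes from the algorithms of Agarwal et al.~\cite{acmm}. For $k\ge3$, the only guarantee we know of is that of \textsc{Pick-a-Pivot-Tuple}~\cite{gvw}, which handles two clusters and no weights. We know of no earlier constant factor valid for all small~$\lambda$, for any $q$ and~$k$.

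\paragraph{Balanced separators}
A \emph{weighted graph} has nonnegative edge weights and a probability measure $\mu$ on its nodes. A cut is \emph{$\rho$-balanced} if both sides have measure at least~$\rho$. A \emph{$\Gamma$-pseudo-approximation} for \textsc{Balanced Separator} is a polynomial-time algorithm that returns a $1/5$-balanced cut of weight at most $\Gamma b$ whenever there is a $1/4$-balanced cut of weight~$b$.

Raghavendra, Steurer and Tulsiani~\cite[Theorem~3.5, Corollary~3.6]{rst} proved the following under the Small-Set Expansion Hypothesis (SSEH). For arbitrarily small $\eps>0$, it is NP-hard to distinguish weighted graphs with a $1/2$-balanced cut of weight $O(\eps)$ from those in which every $1/5$-balanced cut has weight $\Omega(\sqrt\eps)$. Hence SSEH and $\mathrm P\ne\mathrm{NP}$ rule out every constant~$\Gamma$.

\section{The $q^{k-1}$ Approximation}
Throughout, we write $\alpha=q^{k-1}$.

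\begin{theorem}\label{thm:main}
Fix $q,k,B$ and $\eps>0$. There is a deterministic polynomial-time $(\alpha+\eps)$-approximation for instances in which $w_e^++w_e^-\ge1$ and $w_e^-\le B$ for all $e\in E_k$.
\end{theorem}

\begin{theorem}\label{thm:ptas}
If also $w_e^+\le B$ for all $e$, there is a deterministic polynomial-time $(1+\eps)$-approximation.
\end{theorem}

With $B=1$, the first theorem covers the hybrid objective for all $\lambda\le1/2$, and the second covers \mcc{} with probability constraints. Larger $B$ extends the first to all $\lambda$ bounded away from~$1$, and the second to every constant~$\lambda$.

A \emph{fractional clustering} $p$ gives each node $v$ a probability vector $p_v=(p_{v1},\dots,p_{vq})$. Clusterings are the integral case. Define
\[
x_e(p)=1-\sum_i\min_{v\in e}p_{vi},\quad
y_e(p)=\sum_i\prod_{v\in e}p_{vi},\quad
X=\sum_e w_e^+x_e,\quad Y=\sum_e w_e^-y_e\,.
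\]
Then $\cost(\sigma)=X(\sigma)+Y(\sigma)$. The function $X$ is convex and piecewise linear, but $Y$ is not convex in general. The proof has two steps.
\begin{enumerate}
\item Find a polytope that contains an optimal clustering and on which $Y$ is affine up to an error $\eps\,\OPT$. An error of $\eps n^k$ would not do, as $\OPT$ can be far smaller.
\item Round $p$ so that each $e$ is split with probability at most $\alpha x_e(p)$ and whole with probability at most $\alpha y_e(p)$. Independent rounding fails here: it can split a very heavy hyperedge with $x_e(p)=0$.
\end{enumerate}

\subsection{Linearizing the Negative Cost}
Linearizing a dense polynomial by enumeration is an idea of Arora, Karger and Karpinski~\cite{akk}. We treat large and small clusters separately, as in~\cite{gg,ks}, and locate the large ones with the pivot tuples of~\cite{gvw}. For the small ones we use the weak regularity lemma of Frieze and Kannan~\cite{fk}. The Appendix proves the deterministic form that we need. A \emph{box} is a product $S_1\times\dots\times S_k\subseteq U^k$.

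\begin{lemma}\label{lem:reg}
Fix $k$ and $\eta>0$. Given $T:U^k\to[-1,1]$, in polynomial time we can write $T$ as a linear combination of at most $4/\eta^2$ indicators of boxes, plus a remainder whose sum over every box is at most $\eta|U|^k$ in absolute value.
\end{lemma}

\begin{lemma}\label{lem:lin}
Fix $q,k$ and $\eps>0$. Suppose $w_e^++w_e^-\ge1$ for all~$e$, and let $F=\sum_e a_ey_e$ with given coefficients $|a_e|\le1$. In polynomial time we can list pairs $(P,L)$, each consisting of an explicit polytope of fractional clusterings and an affine function, with the following property. For every clustering~$\sigma$, some pair has $\sigma\in P$ and, for all $p\in P$,
\[
|F(p)-L(p)|\le\eps\cost(\sigma)\qquad\text{and}\qquad\sum_vp_{vi}=|C_i|\quad(i\in[q]).
\]
\end{lemma}

\begin{proof}
We describe the pair for $\sigma$, and then count the guesses needed to build it. Put $f(z)=\sum_ea_e\prod_{v\in e}z_v$, so that $F(p)$ is the sum of $f$ over the $q$ columns of~$p$. We approximate $f$ on each column separately. When discussing cluster~$i$, we write $z_v=p_{vi}$ and $z(S)=\sum_{v\in S}z_v$. We always impose $z(V)=s_i$, where $s_i=|C_i|$.

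Let $\Phi=\cost(\sigma)$ and $\kappa=2k^k$, and let $\delta\le1/\kappa$ be a small positive constant. If $\Phi>0$, one of the $q+1$ disjoint intervals $[R,R/\delta)$ with $R=\Phi^{1/k}\delta^{-j}$, $0\le j\le q$, contains no~$s_i$. Fix this~$R$. If $\Phi=0$, put $R=0$. In both cases
\[
\Phi\le R^k\le\delta^{-qk}\Phi,
\]
and every cluster has one of the following three types.

\paragraph{Tiny clusters: $s_i<k$}
Put $A_i=C_i$ and impose $z=\one_{C_i}$. Then $f(z)=0$.

\paragraph{Large clusters: $s_i\ge\max\{k,R/\delta\}$}
For a $(k-1)$-set $\mathcal K\subseteq C_i$, let $A(\mathcal K)$ consist of $\mathcal K$ and all other nodes $v$ such that $e=\mathcal K\cup\{v\}$ has $w_e^+\ge w_e^-$. Each $v\in A(\mathcal K)\triangle C_i$ gives a hyperedge on which $\sigma$ pays $\max\{w_e^+,w_e^-\}\ge1/2$. Each hyperedge arises from at most $k$ sets~$\mathcal K$. By averaging, some $A_i=A(\mathcal K)$ satisfies
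\begin{equation}\label{eq:t}
t_i:=|A_i\triangle C_i|\le\frac{2k\Phi}{\binom{s_i}{k-1}}\le\frac{\kappa\Phi}{s_i^{k-1}}\le\kappa\delta s_i\le s_i\,.
\end{equation}
Write $z=\one_{A_i}+h$ and impose $\|h\|_1\le t_i$. This constraint is linear because $z\in[0,1]^V$. Approximate $f$ by its terms of degree at most one in~$h$. The terms of degree $j$ have total absolute value at most $t_i^j|A_i|^{k-j}$. Since $|A_i|\le2s_i$, the error is at most
\[
k\,t_i^2(2s_i)^{k-2}\le k\cdot\kappa\delta s_i\cdot\frac{\kappa\Phi}{s_i^{k-1}}\cdot(2s_i)^{k-2}=k2^{k-2}\kappa^2\delta\Phi\,.
\]

\paragraph{Small clusters: $k\le s_i<R$}
Let $U$ be the set of nodes outside all the sets $A_j$ defined above. By~\eqref{eq:t}, every large cluster has $t_j\le\kappa\delta\Phi/R^{k-1}\le R$. A node of $U$ lies in a small cluster or in some $C_j\setminus A_j$, and a node of $C_i\setminus U$ lies in some $A_j\setminus C_j$. Therefore
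\[
|U|\le qR\qquad\text{and}\qquad|C_i\setminus U|\le q\kappa\delta\Phi/R^{k-1}.
\]
Impose $z(V\setminus U)=|C_i\setminus U|$. The monomials of $f$ that involve a node outside $U$ then have total absolute value at most $z(V\setminus U)\,z(V)^{k-1}\le q\kappa\delta\Phi$.

The other monomials sum to $\sum_{U^k}T(v_1,\dots,v_k)z_{v_1}\cdots z_{v_k}$, where $T$ equals $a_{\{v_1,\dots,v_k\}}/k!$ on tuples of distinct nodes and is zero elsewhere. Apply Lemma~\ref{lem:reg} with $\eta=\delta^{qk+1}/q^k$. For each side $S$ of each resulting box, impose $z(S)=|C_i\cap S|$. The boxes now contribute a known constant, which we take as our approximation of~$f$. The remainder defines a multilinear form on $([0,1]^U)^k$, whose absolute value is maximized at indicator vectors. So it contributes at most $\eta(qR)^k\le\delta\Phi$.

\paragraph{Building the list}
The clustering $\sigma$ satisfies all the constraints. The total error is $O_{q,k}(\delta\Phi)$, which is at most $\eps\Phi$ for small enough~$\delta$. The pair is determined by the types of the clusters, the tiny clusters, the pivot sets~$\mathcal K$, and a constant number of integers in $\{0,\dots,n\}$. We enumerate all of these. Neither $\Phi$ nor $R$ needs to be known.
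\end{proof}

\subsection{Rounding with $k$th Powers}
Draw independent exponential variables $\xi_1,\dots,\xi_q$ of mean one, shared by all nodes. Send $v$ to the cluster $i$ that maximizes $p_{vi}^k/\xi_i$. We call this \emph{power rounding}. With exponent one it is the rounding of Kleinberg and Tardos~\cite{kt}, in the exponential-clock form of~\cite{bns}. Transforming the simplex before rounding has been used for \textsc{Multiway Cut}~\cite{bsw}. Here the exponent $k$ lets us compare a strongly correlated rounding with an independent one.

Let $Z_v=\sum_ip_{vi}^k$. By convexity $Z_v\ge1/\alpha$, with equality only when $p_v$ is uniform.

\begin{lemma}\label{lem:round}
There is a constant $\beta\le\alpha$, with $\beta<\alpha$ unless $q=k=2$, such that power rounding satisfies, for every $e\in E_k$,
\begin{enumerate}
\item $\Pr[e\text{ is whole}]\le y_e(p)\prod_{v\in e}Z_v^{-1/k}\le\alpha\,y_e(p)$, and
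\item $\Pr[e\text{ is split}]\le\beta\,x_e(p)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a nonzero vector $r\ge0$, let $\pi_i(r)=r_i^k/\sum_jr_j^k$. This is the probability that $i$ maximizes $r_i^k/\xi_i$. The first statement follows from
\[
\Pr[e\text{ is whole}]\le\sum_i\min_{v\in e}\pi_i(p_v)\le\sum_i\prod_{v\in e}\pi_i(p_v)^{1/k}=y_e(p)\prod_{v\in e}Z_v^{-1/k}.
\]

\paragraph{Split hyperedges when $q=2$}
Node $v$ joins cluster~$1$ when $g(p_{v1})$ exceeds the uniform variable $\xi_1/(\xi_1+\xi_2)$, where $g(t)=t^k/(t^k+(1-t)^k)$. We have
\[
0\le g'(t)=\frac{k\,(t(1-t))^{k-1}}{(t^k+(1-t)^k)^2}\le\frac{k\,4^{1-k}}{4^{1-k}}=k\,.
\]
Since $x_e(p)=\max_{v\in e}p_{v1}-\min_{v\in e}p_{v1}$, we may take $\beta=k$. This equals $2^{k-1}$ for $k=2$ and is smaller for $k\ge3$.

\paragraph{Split hyperedges when $q\ge3$}
Suppose we increase only coordinate $i$ of~$r$, keeping the $\xi_j$ fixed. The maximizer can change only to~$i$, so the probability that it changes equals the increase in~$\pi_i$. The same holds for a decrease, by symmetry.

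We bound $\partial\pi_i/\partial r_i$ at a probability vector~$r$. It vanishes if $r_i=0$. Otherwise it equals $k\pi(1-\pi)/r_i$, where $\pi=\pi_i(r)$. H\"older's inequality gives
\[
\frac1{r_i}=1+\sum_{j\ne i}\frac{r_j}{r_i}\le1+(q-1)^{1-1/k}\Bigl(\frac{1-\pi}{\pi}\Bigr)^{1/k}.
\]
Put $a=(k-1)q$. By the weighted AM--GM inequality,
\[
\frac{k\pi}{r_i}\le k\pi+k\bigl((q-1)\pi\bigr)^{1-1/k}(1-\pi)^{1/k}\le k\pi+(k-1)(q-1)\pi+1-\pi=1+a\pi\,.
\]
Hence $\partial\pi_i/\partial r_i\le(1-\pi)(1+a\pi)\le(1+a)^2/(4a)$.

Now approximate the segment from $p_u$ to $p_v$ by monotone paths that change one coordinate at a time. The derivatives are continuous, so a union bound along the path gives, in the limit,
\[
\Pr[u,v\text{ are separated}]\le\frac{(1+a)^2}{4a}\,\|p_u-p_v\|_1\,.
\]
For $u,v\in e$ we have $\|p_u-p_v\|_1=2(1-\sum_i\min\{p_{ui},p_{vi}\})\le2x_e(p)$. Comparing one node of $e$ with the other $k-1$, we may take
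\[
\beta=\frac{(1+(k-1)q)^2}{2q}\,.
\]
It remains to check that $(1+(k-1)q)^2<2q^k$. For $k=2$ this follows from $(1+1/q)^2\le16/9<2$, and for $k=3$ from $(2+1/q)^2\le49/9<2q$. Each further increment of $k$ multiplies the left side by at most $9/4$ and the right side by $q\ge3$.
\end{proof}

The outcome of power rounding depends only on the position of each ratio $\xi_i/\xi_j$ among the at most $n$ numbers $(p_{vi}/p_{vj})^k$. We can therefore list $n^{O(q^2)}$ clusterings that include every outcome of positive probability. The best of them costs no more than the expectation.

\subsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:ptas}}
\begin{algorithm}[h]
\caption{\textsc{Linearize-and-Round}}\label{alg}
\begin{algorithmic}[1]
\State List the pairs $(P,L)$ of Lemma~\ref{lem:lin} for $F=Y/B$, with accuracy $\eps'$.
\For{each pair with $P\ne\varnothing$}
\State Minimize $X(p)+B\,L(p)$ over $P$ by linear programming.
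\State List the outcomes of power rounding on the minimizer.
\EndFor
\State \textbf{Return} the cheapest clustering listed.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Run Algorithm~\ref{alg} with $\eps'=\eps/(2\alpha B)$. Let $\sigma$ be optimal, and let $p$ be the minimizer for its pair. Then
\[
X(p)+Y(p)\le X(\sigma)+B\,L(\sigma)+B\eps'\OPT\le(1+2B\eps')\,\OPT\,.
\]
By Lemma~\ref{lem:round}, the expected cost of rounding $p$ is at most $\alpha(X(p)+Y(p))\le(\alpha+\eps)\OPT$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ptas}]
Apply Lemma~\ref{lem:lin} with $a_e=(w_e^--w_e^+)/B$ and accuracy $\eps/(2B)$, and minimize each $L$ over its polytope. Rounding the nodes independently has expected cost exactly $\sum_ew_e^++B\,F(p)$. For the pair of an optimal clustering this is at most $(1+\eps)\OPT$. The method of conditional expectations makes the rounding deterministic.
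\end{proof}

Both theorems also hold if all $q$ clusters must be nonempty. We guess one node of each optimal cluster and fix its vector in~$P$, and both roundings respect this choice.

\section{Optimality of the Factor $q^{k-1}$}
Suppose that almost all hyperedges are negative, and that the nodes can be divided into $q$ equal clusters while splitting little positive weight. This division is about $\alpha$ times cheaper than a single cluster. To do much better than the single cluster, an algorithm must find a light balanced cut. We show that this is the only obstacle to improving Theorem~\ref{thm:main} for the hybrid objective.

\begin{theorem}\label{thm:equiv}
Fix $q,k\ge2$ and a rational $c\in(0,k)$. The following are equivalent.
\begin{enumerate}
\item[(a)] \textsc{Balanced Separator} has a $\Gamma$-pseudo-approximation for some constant~$\Gamma$.
\item[(b)] For some $\eps>0$, the hybrid objective with $q$ clusters has a polynomial-time $(\alpha-\eps)$-approximation for all $\lambda\le1/2$.
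\item[(c)] For some $\eps>0$, it has such an approximation on instances with $(1-\lambda)/\lambda=\lceil n^c\rceil$.
\end{enumerate}
In particular, all three are false if SSEH holds and $\mathrm P\ne\mathrm{NP}$.
\end{theorem}

The case $k=2$, $c=1$ is the scale $\lambda=\Theta(1/n)$ of the integrality gap in~\cite{gvw}. Clearly (b) implies~(c), so two implications remain.

\subsection{From Clusterings to Separators}
\begin{proof}[Proof that (c) implies (a)]
We may assume $\eps\le1$. Put $\zeta=\eps/(4\alpha)$, and let $\tau>0$ be a constant that is sufficiently small in terms of $q,k,\zeta$. We first prove the following claim, for suitable constants $\eta,\Gamma'>0$.
\begin{quote}
Given $b>0$ and a weighted graph $G$ that has a $1/20$-balanced cut of weight at most~$b$, we can find an $\eta$-balanced cut of weight at most $\Gamma'b$ in polynomial time.
\end{quote}
Rescale so that $b=1$.

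\paragraph{Creating $q$ nearly equal parts}
Choose a constant $j$ with $(19/20)^j\le\tau$. Let $H$ have node set $V(G)^j$ and the product measure, still called~$\mu$. A \emph{line} is obtained by fixing all coordinates but one. On each line place a copy of~$G$, with edge weights multiplied by the measure of the fixed coordinates.

Applying the promised cut in every coordinate divides $H$ into cells of measure at most~$\tau$. The edges between cells have total weight at most~$j$. Grouping the cells greedily gives $q$ classes, each of measure at most $1/q+\tau$. In addition, every node of $H$ has measure at most~$\tau$.

\paragraph{Constructing the clustering instance}
Let $N=|V(H)|$, and let $M$ be a large multiple of~$k$. Replace each node $u$ by a \emph{block} $V_u$ of $M(1+\lfloor N\mu(u)/\tau\rfloor)$ nodes. The total number of nodes satisfies $MN/\tau\le n\le2MN/\tau$. For every $Q\subseteq V(H)$, the blocks of $Q$ hold a fraction of the nodes that is within $\tau$ of $\mu(Q)$. Put
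\[
K=\binom nk,\qquad W=\lceil n^c\rceil,\qquad t=\lceil K/W\rceil,\qquad h=\frac1{2k}\binom{M-1}{k-1},\qquad\theta=\frac\tau j\,.
\]
Since $0<c<k$, we can choose $M$ polynomial in $N$ so that
\begin{equation}\label{eq:M}
t\le(M/k)^k,\quad N\lceil kt/M\rceil\le h,\quad t\le\tau nh,\quad N^2W\le\tau K,\quad N^2t\le\tau K.
\end{equation}
Indeed, in each inequality the ratio of the right side to the left is at least $M^{\Omega(1)}/N^{O(1)}$.

Make all hyperedges inside a block positive. For each edge $uv$ of~$H$, of weight $a_{uv}$, add
\[
\bigl\lceil\min\{\theta a_{uv},1\}\,K/W\bigr\rceil\le t
\]
positive \emph{crossing} hyperedges, chosen as follows. Take $k$ disjoint sets of $M/k$ nodes, one in $V_u$ and the others in~$V_v$. Cyclic shifts partition their $(M/k)^k$ transversals into perfect matchings. Take the required hyperedges one matching at a time. By~\eqref{eq:M} there are enough transversals, and each node lies in at most $h$ crossing hyperedges overall. All remaining hyperedges are negative.

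The $q$ classes of $H$ give a clustering of cost at most
\[
\theta jK+N^2W+q(1/q+2\tau)^kK\le(1/\alpha+O(\tau))K.
\]
So for small~$\tau$, the algorithm in~(c) returns a clustering $\sigma$ of cost at most $(1-2\zeta)K$.

\paragraph{Recovering a cut of $H$}
Assign each block to a cluster that contains the largest number of its nodes. Call the other nodes of the block \emph{strays}, and let $d$ be the total number of strays. A stray shares its cluster with at most half of its block, so at least half of the hyperedges through it inside the block are split. Thus $\sigma$ splits at least $dh$ hyperedges inside blocks. It follows that $dhW\le K$, and so $d\le\tau n$.

Moving all strays to the clusters of their blocks makes these hyperedges whole, and splits at most $dh$ crossing hyperedges. The split positive weight therefore stays below~$K$. The resulting partition of $H$ cuts no edge with $\theta a_{uv}\ge1$, and its cut edges have total weight at most $1/\theta$.

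Let $S$ be its class of largest measure, so $\mu(S)\ge1/q\ge\zeta/k$. Suppose that $\mu(S)>1-\zeta/k$. Then a cluster of $\sigma$ has at least $(1-\zeta/k-2\tau)n$ nodes, and so contains at least $(1-\zeta-2k\tau)K$ hyperedges. Each block has at most $2\tau n$ nodes, so at most $2\tau K$ hyperedges lie inside blocks. At most $\tau K$ are crossing. Hence
\[
\cost(\sigma)\ge(1-\zeta-(2k+3)\tau)K>(1-2\zeta)K,
\]
a contradiction. Thus $S$ defines a $\zeta/k$-balanced cut of weight at most $1/\theta$.

\paragraph{Recovering a cut of $G$}
Choose a random line, with a uniform direction and with the fixed coordinates drawn from~$\mu$. The restriction of $S$ to this line is a cut of~$G$, of expected weight at most $1/(\theta j)=1/\tau$. The variance of $\one_S$ is at least $\zeta/(2k)$. By the Efron--Stein inequality, its expected variance on the line is at least $2\eta$, where $\eta=\zeta/(4kj)$.

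With probability at least $\eta$, the variance on the line is at least~$\eta$, and then the cut is $\eta$-balanced. Some such line has cut weight at most $\Gamma'=1/(\tau\eta)$. Examining all lines proves the claim.

\paragraph{Improving the balance}
We finish with the usual peeling argument. Suppose $G$ has a $1/4$-balanced cut of weight at most~$b$, and start with $Q=V(G)$. While $\mu(Q)>4/5$, this cut is $1/20$-balanced in $G[Q]$ with the normalized measure. We apply the claim to $G[Q]$ and replace $Q$ by the side of larger measure.

After at most $\lceil1/\eta\rceil$ rounds we have $2/5<\mu(Q)\le4/5$, and the edges leaving $Q$ weigh at most $\lceil1/\eta\rceil\Gamma'b$. We try successive powers of two for~$b$ and keep the lightest $1/5$-balanced cut found. We start where this bound is below the least positive edge weight, which handles an optimum of zero, and stop once $b$ exceeds the total weight.
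\end{proof}

\subsection{From Separators to Clusterings}
\begin{proof}[Proof that (a) implies (b)]
Positive hyperedges have weight $W\ge1$ and negative ones have weight~$1$.

\paragraph{A rounding with slack}
Put $d_e=\frac12\bigl(1-\prod_{v\in e}(\alpha Z_v)^{-1/k}\bigr)\ge0$. We need a rounding such that, for some $\beta<\alpha$,
\begin{equation}\label{eq:slack}
\Pr[e\text{ is split}]\le\beta x_e(p)\qquad\text{and}\qquad\Pr[e\text{ is whole}]\le\alpha(1-d_e)\,y_e(p).
\end{equation}
Lemma~\ref{lem:round} provides one unless $q=k=2$. In that case, use power rounding with probability $1/2$, and otherwise compare every $p_{v1}$ with one uniform threshold. The second rule splits $e=\{u,v\}$ with probability~$x_e$. Writing $p_{u1}=\frac12+s$ and $p_{v1}=\frac12+s'$, where $|s|,|s'|\le\frac12$, it keeps $e$ whole with probability $1-|s-s'|\le1+4ss'=2y_e$. The mixture therefore satisfies~\eqref{eq:slack} with $\beta=3/2$.

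\paragraph{The algorithm}
Let $\gamma=(\alpha+\beta)/2$. Run Algorithm~\ref{alg} with $B=1$ and accuracy~$\eps$, but minimize $\gamma X+\alpha L$ and use the rounding above. Separately, form a graph on $V$ with the uniform measure by replacing each positive hyperedge with a path through its nodes, whose edges have weight~$W$. Apply the algorithm in~(a), and treat its cut as a clustering. Return the cheapest clustering found.

We claim that this is an $(\alpha-\eps)$-approximation for some $\eps>0$. Otherwise, take a sequence $\eps\to0$, with an instance on which the claim fails for each term. All asymptotic notation below refers to this sequence. Let $\sigma$ be optimal, let $\Phi=\cost(\sigma)$, and let $p$ be the minimizer for the pair of~$\sigma$. The choice of $p$ and the failure of the rounding give
\begin{align*}
\gamma X(p)+\alpha Y(p)&\le\alpha\Phi-(\alpha-\gamma)X(\sigma)+2\alpha\eps\Phi,\\
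(\alpha-\eps)\Phi&<\beta X(p)+\alpha Y(p)-\alpha\sum_{e\in E^-}d_ey_e(p).
\end{align*}
These force $\Phi>0$. Since $\beta<\gamma<\alpha$, they also imply
\begin{equation}\label{eq:tight}
X(\sigma)+X(p)+\sum_{e\in E^-}d_ey_e(p)=o(\Phi),\qquad Y(p)=(1+o(1))\Phi=Y(\sigma)+o(\Phi).
\end{equation}

\paragraph{Almost every vector $p_v$ is almost uniform}
Let $\tau>0$ tend to zero slowly enough that $\sum_{E^-}d_ey_e(p)=o(\tau\Phi)$. Put $U=\{v:\alpha Z_v\le1+\tau\}$. Every $e\not\subseteq U$ has $d_e=\Omega(\tau)$, so
\begin{equation}\label{eq:neg}
\sum_{e\in E^-,\ e\not\subseteq U}y_e(p)=o(\Phi).
\end{equation}
The uniform vector is the unique minimizer of $Z_v$ on the simplex. By compactness, $p_{vi}=1/q+o(1)$ uniformly over $v\in U$. Hence $y_e(p)=1/\alpha+o(1)$ whenever $e$ has at least $k-1$ nodes in~$U$.

If the nodes are rounded independently, cluster $i$ has expected size $|C_i|$, by Lemma~\ref{lem:lin}. The sequence $\binom sk$ is convex in~$s$, so Jensen's inequality gives $\sum_{E_k}y_e(p)\ge\sum_{E_k}y_e(\sigma)$. Rearranging, and using $W\ge1$ and~\eqref{eq:tight},
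\begin{equation}\label{eq:pos}
\sum_{e\in E^+}(1-y_e(p))\le X(\sigma)+Y(p)-Y(\sigma)=o(\Phi).
\end{equation}

By~\eqref{eq:pos}, only $o(\Phi)$ positive hyperedges have at least $k-1$ nodes in~$U$. By~\eqref{eq:neg}, only $o(\Phi)$ negative hyperedges have exactly $k-1$ nodes in~$U$. By~\eqref{eq:tight} and~\eqref{eq:neg}, there are $(\alpha+o(1))\Phi$ negative hyperedges inside~$U$. With $m=|U|$, we obtain
\[
\binom mk=(\alpha+o(1))\Phi\qquad\text{and}\qquad(n-m)\binom m{k-1}=o(\Phi).
\]
So eventually $m\ge k$, and dividing gives $n-m=o(m-k+1)$. It follows that
\[
\binom nk=(\alpha+o(1))\Phi\qquad\text{and}\qquad|C_i|=\sum_vp_{vi}=(1/q+o(1))\,n.
\]

\paragraph{The separator is a good clustering}
The union of $\lfloor q/2\rfloor$ clusters of $\sigma$ is eventually a $1/4$-balanced cut of the path graph. Its weight is at most $(k-1)X(\sigma)=o(\Phi)$. The algorithm in~(a) thus finds a $1/5$-balanced cut that splits positive weight $o(\Phi)$. This cut keeps whole at most a fraction $(1/5)^k+(4/5)^k\le17/25$ of all hyperedges. Its cost is at most $(17\alpha/25+o(1))\Phi$, which contradicts the choice of the instances.
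\end{proof}

\section{Results for Large $\lambda$}
We now take $\lambda\ge1/2$, so that negative hyperedges have weight~$W$. We start with $q=k=2$, and move an SDP solution onto a sample of $\lceil W\rceil$ nodes before rounding it. The sample plays the role of the single pivot of Bansal et al.~\cite{bbc}. Oveis Gharan and Trevisan~\cite{ot} similarly improve the rounding for \textsc{Sparsest Cut} when the SDP solution lies close to few points.

\begin{theorem}\label{thm:sdp}
Two-cluster correlation clustering on complete signed graphs with weights in $[1,W]$ has a randomized polynomial-time $O(\sqrt{\log(2W)})$ approximation. For \lcc{} with $\lambda\ge1/2$, the factor is $O(\sqrt{\log(1/(1-\lambda))})$.
\end{theorem}

\begin{proof}
Let $s_{uv}=\pm1$ be the sign of a pair, with $s_{vv}=1$, and let $w_{uv}$ be its weight. The \textsc{Min Uncut} SDP chooses unit vectors $z_v$ such that $d(z,z')=\|z-z'\|^2/4$ satisfies the triangle inequality on $\{\pm z_v\}$. It minimizes $\sum_{u<v}w_{uv}\ell_{uv}$, where $\ell_{uv}=d(z_u,s_{uv}z_v)$, and its value $\mathit{SDP}$ is at most~$\OPT$. For any weighted system of equality and inequality constraints on $m$ Boolean variables, the algorithm of Agarwal et al.~\cite{acmm} violates weight at most $O(\sqrt{\log(2m)})$ times the SDP value. We may therefore assume $W\le n$.

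Sample $m=\lceil W\rceil$ nodes independently and uniformly. Let $r(v)$ be a sampled node minimizing $\ell_{v,r(v)}$, and call this minimum~$\rho_v$. Require $v$ to be on the same side as $r(v)$ if $s_{v,r(v)}=1$, and on the opposite side otherwise. This leaves a system on at most $m$ variables. Replacing each $z_v$ by $s_{v,r(v)}z_{r(v)}$ and using the triangle inequality, its SDP value is at most
\[
\mathit{SDP}+\sum_vD_v\rho_v,\qquad\text{where }D_v=\sum_{u\ne v}w_{uv}\,.
\]
Fix $v$ and $t\ge0$. Suppose $\phi n$ nodes $u$ have $\ell_{uv}>t$, and let $w(t)\ge\phi n$ be their total weight to~$v$. Then $D_v\le w(t)+W(1-\phi)n$ and $\Pr[\rho_v>t]=\phi^m$. As $(1-\phi)\phi^{m-1}\le1/m$,
\[
D_v\Pr[\rho_v>t]\le w(t)+(W/m)\,\phi n\le2w(t).
\]
Integrating over $t$ gives $\E[D_v\rho_v]\le2\sum_{u\ne v}w_{uv}\ell_{uv}$. The reduced system thus has expected SDP value at most $5\,\mathit{SDP}$, and we apply~\cite{acmm} to it.
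\end{proof}

For any $q$ and $k$, ignoring the weights and applying Theorem~\ref{thm:ptas} gives a $(1+\eps)W$ approximation. Outside the case just treated, this is close to the best possible.

\begin{theorem}\label{thm:color}
Fix $(q,k)\ne(2,2)$ and rationals $c,\eps>0$. With $\lambda/(1-\lambda)=W=\lceil n^c\rceil$, the hybrid objective with $q$ clusters is NP-hard to approximate within $W^{1-\eps}$.
\end{theorem}

\begin{proof}
For these $q$ and $k$, it is a standard NP-complete problem to decide whether a $k$-uniform hypergraph has a $q$-coloring with no monochromatic hyperedge. Given such a hypergraph on $N$ nodes, replace each node by a block of $M$ nodes, so $n=NM$. For each original hyperedge, make all transversals of its blocks negative. Make every other $k$-set positive.

A proper coloring gives a clustering of cost at most~$n^k$. Suppose there is none. Given any clustering, color each block by its most frequent cluster. Some original hyperedge is monochromatic, so the clustering costs at least $W(M/q)^k$. The ratio $W/(qN)^k$ exceeds $W^{1-\eps}$ when $M$ is a large enough polynomial in~$N$.
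\end{proof}

\section{Discussion}
Fixing the number of clusters exchanges the roles of the two ends of the parameter range. Small~$\lambda$, where the unrestricted LP has its logarithmic gap, now costs a factor $q^{k-1}$. Large~$\lambda$, where the unrestricted problem has constant-factor approximations, becomes the hard end.

Theorem~\ref{thm:equiv} shows that our lower bound needs exactly the hardness of \textsc{Balanced Separator}. A recent preprint~\cite{openai}, which we have not used, announces that \textsc{Uniform Sparsest Cut} is NP-hard to approximate within any constant. The corresponding statement for balanced pseudo-approximation would make our threshold depend only on $\mathrm P\ne\mathrm{NP}$.

The exponent in our running time grows with $q$, $k$ and $1/\eps$. It would be useful to have a fast combinatorial $2$-approximation for two-cluster \lcc{} with $\lambda\le1/2$. We also do not know how quickly $\lambda$ may tend to zero with $n$ before the polynomial-time approximation scheme is lost.

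\appendix
\section{Proof of Lemma~\ref{lem:reg}}
This is the argument of Frieze and Kannan~\cite{fk}, with sampling replaced by enumeration. We maintain a remainder $T'$, initially~$T$, with $\E[(T')^2]\le1$ under the uniform measure on~$U^k$. The \emph{value} of a box $Q$ is $\E[T'\one_Q]$.

Let $m=\lceil(2k/\eta)^2\rceil$. Call a side in coordinate $l$ \emph{simple} if it has the form $\{v:\pm\sum_{z\in\mathcal Z}T'(v,z)>0\}$. Here $\mathcal Z$ is a multiset of at most $m$ points of $U^{k-1}$, and $v$ is inserted in coordinate~$l$. There are polynomially many boxes with simple sides.

We claim that if some box has absolute value above~$\eta$, then some box with simple sides has absolute value at least $\eta/2$. By symmetry, assume the value is positive. Fix a coordinate, let $D$ be the product of the other sides, and put $g(v)=\E_z[T'(v,z)\one_D(z)]$. The current value is at most $\E_v\max\{g(v),0\}$.

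Estimate $g$ by the empirical mean $\hat g$ over $m$ independent uniform points~$z$. The variance bound shows that some sample has $\E_v|g-\hat g|\le m^{-1/2}$. The side $\{\hat g>0\}$ is simple, and pointwise
\[
g\,\one_{\{\hat g>0\}}\ge\max\{g,0\}-|g-\hat g|\,.
\]
Using this side loses at most $m^{-1/2}$ in value. Replacing the $k$ sides in turn loses at most $\eta/2$, which proves the claim.

While some box with simple sides has absolute value at least $\eta/2$, subtract from $T'$, on that box, its mean over the box. Each step lowers $\E[(T')^2]$ by at least $\eta^2/4$, so there are at most $4/\eta^2$ steps. When the process stops, the claim shows that every box has absolute value at most~$\eta$. \qed

\end{document}
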